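# Sparsity Limits of Virtual Channel Representations on Polyhedral and Curved Apertures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressed channel sensing relies on a linear representation in which each propagation path occupies few coefficients. This paper asks how the shape of the observed region of space, time, and frequency limits the sparsity of the best such representation. The region is a convex body in dimension $d\ge2$, sampled on a sufficiently large grid. A path with uniformly distributed parameters must be captured up to a small energy fraction $\eta$. We show that the optimal number of coefficients has order (i) $\log^{2d}(1/\eta)$ times the number of flags if the region is a polytope, and (ii) $\eta^{-(d-1)/2}$ if its boundary contains a smooth, positively curved piece. The lower bounds hold for all frames with fixed frame bounds, including all orthonormal bases. Parseval frames of bounded redundancy attain them.**

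## I. Introduction

Bajwa, Sayeed, and Nowak [1] bound the training cost and mean squared error (MSE) of multi-antenna channel estimation in terms of the number $D$ of nonzero *virtual* coefficients. These are Fourier coefficients [2] on a four-dimensional box, whose sides are the two array lengths, the bandwidth, and the packet duration. A path between grid points, however, leaks into every coefficient. The relevant value of $D$ therefore depends on the required accuracy and on the representation.

Leakage has received considerable attention. Tauböck *et al.* [3] bound the polynomial tails of the Fourier representation and optimize other bases numerically. Chi *et al.* [4] quantify the resulting recovery error, and Taner and Studer [5] learn unitary transforms for linear arrays. We ask a different question: once the representation is optimized, does the *shape* of the observed region matter? We call this region the aperture. We know of no earlier bound that addresses its shape and holds over all bases.

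The shape turns out to decide between polylogarithmic and polynomial sparsity. With $L=\log(1/\eta)$, and under the large-aperture assumptions of Section II, our results give the following optimal orders for one path.

| Aperture | Number of coefficients |
|---|---|
| Four-dimensional box of [1] | $L^8$ |
| Convex polygonal array with $q$ sides | $qL^4$ |
| Circular array, alone or times a box | $\eta^{-1/2}$ |
| Circular arrays at both ends of the link | $\eta^{-1/2}L^{3/2}$ |

Several tools are borrowed. The construction combines Macbeath coverings [6] with local Fourier expansions that refine toward a boundary, as in Israel's use of Coifman–Meyer bases [7]. Macbeath volumes also appear in the study of Hankel operators on Paley–Wiener spaces [8]. The first lower bound uses the harmonic measure approach to uncertainty principles [9] and a Landau-type dimension count. The second is related to the estimates of Goldberg and Schlag for Fourier transforms that vanish on a sphere [10].

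Section II gives the model. Section III treats general convex apertures and determines the optimal order for polytopes. Section IV determines it for curved apertures, and Section V draws consequences for channel estimation.

## II. Multipath Channel Modeling on Convex Apertures

Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body of volume one. The channel is sampled on $\Omega=RK\cap\mathbb Z^d$, and $N=|\Omega|$ is the signal space dimension. We call the points $n/R$ grid points. A path contributes a multiple of the unit vector

$$a(\theta)=N^{-1/2}\big(e^{-2\pi\mathrm i\,n\cdot\theta}\big)_{n\in\Omega},\qquad\theta\in\mathbb T^d=\mathbb R^d/\mathbb Z^d. \tag{1}$$

Here $\theta$ collects the normalized angles, delay, and Doppler shift. We assume maximum spread, so that $\theta$ ranges over the whole torus.

### A. Virtual Representations

A *virtual representation* is a finite family $\{u_j\}\subset\mathbb C^\Omega$ such that

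$$A\|h\|^2\le\sum_j|\langle h,u_j\rangle|^2\le\|h\|^2\qquad\text{for all }h, \tag{2}$$

where $A\in(0,1]$ is fixed. Its coefficients are $\langle h,u_j\rangle$. The case $A=1$ is that of Parseval frames, which include orthonormal bases and lossless beamforming networks. A well-conditioned basis is covered by taking its rescaled dual basis. No product structure or bound on redundancy is imposed.

### B. Sparse Representations

*Definition 1 ($(D,\eta)$-Sparsity):* A representation is $(D,\eta)$-sparse if there is a measurable choice of index sets $J(\theta)$ with

$$\int|J(\theta)|\,d\theta\le D,\qquad\int\sum_{j\notin J(\theta)}|\langle a(\theta),u_j\rangle|^2\,d\theta\le\eta .$$

The infimum of such $D$ over all families satisfying (2) is denoted by $D_A(\eta)$.

Put $\hat u_j(\theta)=\sum_nu_j(n)e^{2\pi\mathrm i n\cdot\theta}$, $S_j=\{\theta:j\in J(\theta)\}$, and $\lambda_j=\int_{S_j^c}|\hat u_j|^2$. Definition 1 and (2) give

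$$\sum_j|S_j|\le D,\quad\sum_j\lambda_j\le\eta N,\quad\sum_j\|u_j\|^2\le N,\quad\|u_j\|\le1. \tag{3}$$

All statements about $D_A(\eta)$ assume

$$\eta\le\eta_0(K,A),\qquad R\ge\eta^{-d-2}. \tag{4}$$

Positive constants $c,C$ depend only on $d$, while $c_K,C_K$ may also depend on $K$ and $A$. Their values may change between occurrences.

*Remark 1:* The coefficients in (2) depend linearly on the channel. Our lower bounds do not apply to sparse synthesis from coherent dictionaries or to gridless methods such as [11].

## III. Representing Channels on General Convex Apertures

### A. Review of Macbeath Regions

For $x$ in the interior of $K$, let $M(x)=(K-x)\cap(x-K)$. Then $x+M(x)$ is the largest subset of $K$ that is symmetric about $x$. Define

$$v(x)=|M(x)|,\qquad w(t)=|\{x\in K:v(x)<t\}|,\qquad V(t)=\int_{v(x)\ge t}\frac{dx}{v(x)} .$$

A *flag* of a polytope is a chain of faces of dimensions $0,1,\dots,d-1$. The following estimates are known [6], [12], [13]. They are usually stated for the smallest volume of a cap containing $x$, which lies between $cv(x)$ and $Cv(x)$ [6].

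*Theorem 1 (Volume Near the Boundary):* For all sufficiently small $t$,

$$ct\log^{d-1}(1/t)\le w(t)\le Ct^{2/(d+1)}. \tag{5}$$

If $K$ is a polytope with $\mathcal F$ flags and $t\le t_0(K)$, then

$$c\mathcal F\,t\log^{d-1}(1/t)\le w(t)\le C\mathcal F\,t\log^{d-1}(1/t). \tag{6}$$

We also need three standard local facts. Let $\epsilon=1/(24d)$.

*Lemma 1 (Local Geometry):*

(a) If $y-x\in sM(x)$ with $0<s<1$, then $(1-s)M(x)\subset M(y)\subset(1+s)M(x)$.

(b) There is an invertible matrix $\Xi_x$ such that every entry of $\Xi_x(y-x)$ is at most $1$ for $y\in K$, and
$$M(x)\subset\Xi_x^{-1}[-1,1]^d\subset dM(x).$$

(c) For each $t>0$ there are points $x_1,\dots,x_B$ with $v_b:=v(x_b)\ge t$ such that the *cells* $x_b+\epsilon M(x_b)$ are disjoint and the sets $x_b+3\epsilon M(x_b)$ cover $\{v\ge t\}$. Moreover, $V(t)\le B\le CV(t/2)$.

*Proof:* (a) The first inclusion follows from $y+(1-s)M(x)\subset x+M(x)\subset K$. For the second, let $z\in M(y)$. Then $x\pm z/(1+s)$ is a convex combination of the points $y\pm z$ and $x-(y-x)/s$ of $K$.

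(b) Choose rows in the polar body $M(x)^\circ$ to maximize $|\det\Xi_x|$. This body is the convex hull of $\pm(K-x)^\circ$. By multilinearity and changes of sign, the rows can be taken in $(K-x)^\circ$. This gives the entrywise bound and the first inclusion. By maximality and Cramer's rule, every element of $M(x)^\circ$ is a combination of the rows with coefficients in $[-1,1]$. This gives the second inclusion.

(c) Take a maximal disjoint family of cells centered in $\{v\ge t\}$. If $v(x)\ge t$, then $x+\epsilon M(x)$ meets some cell. Applying (a) at a common point gives $M(x)\subset2M(x_b)$, so $x\in x_b+3\epsilon M(x_b)$. Integrating $1/v$ over the covering sets and over the cells, using (a), gives the bounds on $B$. ∎

Each $M(x_b)$ has volume at least $t$ and bounded diameter, so it contains a centered ball of radius $c_Kt$. Hence, for $R\ge C_K/t$, cell $b$ contains between $cv_bN$ and $Cv_bN$ grid points. The set $\{v\ge t\}$ is convex by the Brunn–Minkowski inequality. Counting grid points in this set and in $K$, and using (5), shows that at most $Cw(t)N$ grid points of $K$ lie outside it.

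### B. Construction: Local Fourier Frames

Fix a small $t$, let $R\ge C_K/t$, and take the points of Lemma 1(c). We build a *local Fourier frame* (LFF) whose precision increases with the cell volume. Set

$$\zeta_b(y)=8d\,\Xi_{x_b}(y-x_b),\qquad Q_b=\{\|\zeta_b\|_\infty\le2\},\qquad\ell_b=1+2\log(v_b/t).$$

Then $Q_b\subset x_b+M(x_b)/4$, and the *cores* $\{\|\zeta_b\|_\infty\le1\}$ cover $\{v\ge t\}$.

Write $b\sim b'$ if $Q_b$ meets $Q_{b'}$. For such neighbors, Lemma 1(a) gives $M(x_b)\subset\frac53M(x_{b'})$ and conversely. It follows that $|\ell_b-\ell_{b'}|\le C$, that the change of coordinates from $\zeta_b$ to $\zeta_{b'}$ has bounded linear part, and that $\|\zeta_{b'}\|_\infty\le16d$ on $Q_b$. Since the cells are disjoint, a volume comparison shows that each box has at most $C$ neighbors.

**LFF Windows:** Choose a trigonometric polynomial $F_b$ of period $40d$ and degree at most $C\ell_b$, with $0\le F_b\le1$, such that

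$$F_b(s)\ge1-e^{-\ell_b}\ \ (|s|\le1),\qquad F_b(s)\le e^{-\ell_b}\ \ (2\le|s|\le20d).$$

It suffices to convolve the periodized indicator of $[-3/2,3/2]$ with a normalized kernel $\cos^{2p}(\pi s/(40d))$, where $p=\lceil C\ell_b\rceil$. Define

$$\Phi_b=\prod_{r=1}^dF_b(\zeta_{b,r}),\qquad G_b=\Phi_b\prod_{b'<b,\ b'\sim b}(1-\Phi_{b'}).$$

By the Fejér–Riesz theorem, $F_b$ and $1-F_b$ are squared moduli of trigonometric polynomials. The identity $1-\prod_rf_r=\sum_r(1-f_r)\prod_{r'<r}f_{r'}$ therefore gives

$$G_b=\sum_\nu|f_{b\nu}|^2$$

with at most $C$ terms. In the coordinates $\zeta_b$, each $f_{b\nu}$ is an exponential sum with frequencies of size at most $C\ell_b$, and $|f_{b\nu}|^2\le\Phi_b\le1$.

Let $H=\sum_b1_{Q_b}G_b$. All boxes containing a given point $y$ are neighbors. If the products defining $G_b(y)$ included only those boxes, the sum would telescope to $1-\prod_{b:\,y\in Q_b}(1-\Phi_b(y))$. Every remaining factor lies in $[1-e^{-\ell_{b'}},1]$. Consequently,

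$$0\le H\le1,\qquad1-H\le Ce^{-\ell_b}\ \text{ on the core of }Q_b. \tag{7}$$

**LFF Vectors:** Choose a sublattice $\Gamma_b\subset\mathbb Z^d$ whose generators, under the linear part of $n\mapsto\zeta_b(n/R)$, lie within $1/(100d)$ of $6e_1,\dots,6e_d$. Rounding achieves this because $R\ge C_K/t$. The index $N_b$ of $\Gamma_b$ is at most $Cv_bN$. No two points with $\|\zeta_b(n/R)\|_\infty\le5/2$ are congruent modulo $\Gamma_b$.

The LFF consists of the vectors

$$n\mapsto N_b^{-1/2}\,1_{Q_b}(n/R)\,\overline{f_{b\nu}(n/R)}\,e^{-2\pi\mathrm i n\cdot\gamma},\qquad\gamma\in\Gamma_b^*/\mathbb Z^d, \tag{8}$$

together with the coordinate vectors $\sqrt{1-H(n/R)}\,e_n$, $n\in\Omega$.

*Theorem 2 (LFF Sparsity):* For small $t$ and $R\ge C_K/t$, the LFF is a Parseval frame with at most $CN$ vectors. For every $\theta$, one can keep at most $D$ coefficients of $a(\theta)$ and discard energy at most $E$, where

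$$D\le C\int_{v\ge t/2}\frac{\log^d(8v/t)}{v}\,dx,\qquad E\le C\int_K\min\{1,t^2/v^2\}\,dx. \tag{9}$$

*Proof:* By Parseval's identity on $\mathbb Z^d/\Gamma_b$, the vectors (8) collect energy $\sum_nH(n/R)|h(n)|^2$ from $h$. The coordinate vectors collect the rest. The total number of vectors is at most $CN$ because $\sum_bv_b\le C$.

Fix $b$ and $\nu$, write $\ell=\ell_b$ and $f=f_{b\nu}$, and work in the coordinates $\zeta_b$. Let $p=\lceil\ell\rceil+d+1$. Convolve $1_{[-9/4,9/4]}$ with $p+1$ uniform densities of half-width $1/(4p+4)$, and let $\psi$ be the $d$-fold tensor power of the result. Then $\psi=1$ on $Q_b$, $\psi$ vanishes for $\|\zeta_b\|_\infty>5/2$, and

$$|f\psi-f1_{Q_b}|\le e^{-\ell/2}. \tag{10}$$

Coordinate derivatives of $\psi$ of order $s\le p$ are bounded by $(C\ell)^s$. The same holds for $f$ by Bernstein's inequality. The Fourier transform of $f\psi$ is thus at most $C(C\ell/|\xi|)^p$ in modulus.

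Periodize $(f\psi)(n/R)e^{-2\pi\mathrm i n\cdot\theta}$ over $\Gamma_b$, treating $n$ as a real variable. Its Fourier coefficients sample that transform on a translate of a lattice close to $\mathbb Z^d/6$. Keep the $O(\ell^d)$ frequencies with $|\xi|\le C'\ell$. For $C'$ large, the remaining terms sum in modulus to at most $Ce^{-\ell}$.

By (10), the function $1_{Q_b}f\,a(\theta)$ on $\mathbb Z^d/\Gamma_b$ is therefore within $CN^{-1/2}e^{-\ell/2}$, uniformly, of a combination of the kept characters. Its discarded energy is at most $CN_be^{-\ell}/N\le Cv_be^{-\ell}$.

Discard all the coordinate vectors. By (7), they carry energy at most $Cw(t)+C\sum_bv_be^{-\ell_b}$. In total,

$$D\le C\sum_b\ell_b^d,\qquad E\le Cw(t)+C\sum_bv_b(t/v_b)^2 .$$

Cell $b$ has volume $\epsilon^dv_b$, and $v_b/2\le v\le2v_b$ on it. Comparing the sums with integrals gives (9). ∎

We record one consequence. Suppose that $w(s)\le W s^\alpha\log^{m-1}(e/s)$ on $(0,1]$, with $0<\alpha<1$ and $m\ge1$. Splitting (9) into dyadic ranges of $v/t$ gives convergent series, and hence

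$$D\le C_{d,\alpha}W\,t^{\alpha-1}\log^{m-1}(e/t),\qquad E\le C_{d,\alpha}W\,t^\alpha\log^{m-1}(e/t). \tag{11}$$

*Remark 2:* Theorem 2 holds for every $\theta$. For $N_p$ paths with uncorrelated zero-mean gains, the union of the kept sets therefore has at most $N_pD$ elements and loses at most a fraction $E$ of the expected energy.

### C. Converse: A Bound for Every Representation

The converse rests on the fact that a vector with a narrow beam has almost no energy in a small cell. Small cells must then be represented by wide beams, which are active for many values of $\theta$.

*Theorem 3 (General Convex Apertures):* Let $\kappa=2^{-d-3}$. Under (4),

$$cL^d\,V(\eta^\kappa)\le D_A(\eta)\le D_1(\eta)\le CL^d\,V(\eta^{d+1}). \tag{12}$$

*Proof:* For the upper bound, take $t=2\eta^{d+1}$ in Theorem 2. By (5) and (11), $E\le C\eta^2\le\eta$, and (9) gives the claimed count.

For the lower bound, take the cells for $t=\eta^\kappa$. Set $\omega=2^{-d-1}$ and $\mu=\omega L/(8d)$. We first show that if

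$$|S_j|\le\frac{\omega}{v_b}\Big(\frac{\mu}{dR}\Big)^d, \tag{13}$$

then

$$\sum_{n/R\,\in\text{ cell }b}|u_j(n)|^2\le\eta^{\omega/2}\big(\|u_j\|^2+\lambda_j/\eta\big). \tag{14}$$

Write $\Xi=\Xi_{x_b}$ and $\phi_r(n)=1-[\Xi(n/R-x_b)]_r$. By Lemma 1(b), $\phi_r\ge0$ on $\Omega$ and $\phi_r\le2$ on the cell. The function

$$U_\theta(z)=\sum_nu_j(n)e^{2\pi\mathrm i n\cdot\theta}e^{\mathrm i\sum_rz_r\phi_r(n)}$$

is thus bounded and holomorphic on the product of $d$ upper half-planes.

Let $T$ have independent Cauchy entries of scale $\mu$, and put $Z=\Xi^{\mathsf T}T/(2\pi R)$. The Poisson–Jensen inequality, applied in each variable, gives

$$\log|U_\theta(\mathrm i\mu,\dots,\mathrm i\mu)|^2\le\mathbb E\log|\hat u_j(\theta-Z)|^2. \tag{15}$$

The density of $Z$ is at most $(2R/\mu)^d/|\det\Xi|\le(dR/\mu)^dv_b$. The event $\|T\|_\infty\le\mu$ has probability $2^{-d}$. On that event $\|Z\|_\infty\le C_KL/(tR)<1/2$, so reduction modulo $\mathbb Z^d$ is injective. Hence (13) implies, for every $\theta$,

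$$\Pr(\theta-Z\notin S_j)\ge2^{-d}-\omega=\omega .$$

Let $\varpi$ equal $1$ on $S_j$ and $1/\eta$ elsewhere, so that $\mathbb E\log\varpi(\theta-Z)\ge\omega L$. Then (15) and Jensen's inequality yield

$$|U_\theta(\mathrm i\mu,\dots,\mathrm i\mu)|^2\le\eta^\omega\,\mathbb E\big[(\varpi|\hat u_j|^2)(\theta-Z)\big].$$

Integrating over $\theta$ gives

$$\sum_n|u_j(n)|^2e^{-2\mu\sum_r\phi_r(n)}\le\eta^\omega\big(\|u_j\|^2+\lambda_j/\eta\big).$$

On the cell, the exponential weight is at least $e^{-4d\mu}=\eta^{\omega/2}$. This proves (14).

We now count wide beams. For integers $q\ge0$, let $B_q$ be the number of cells with $2^{-q-1}<v_b\le2^{-q}$, and let $\Omega_q$ be the set of samples in those cells. Put

$$s_q=\omega2^q\big(\mu/(dR)\big)^d,\qquad n_q=\#\{j:|S_j|>s_q\}.$$

By (3) and (14), the vectors with $|S_j|\le s_q$ have total energy at most $2N\eta^{\omega/2}=2Nt^2$ in each of these cells. Each cell has at least $ctN$ samples. For small $\eta$, their total energy on $\Omega_q$ is therefore at most $A|\Omega_q|/2$.

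The vectors supported on $\Omega_q$ and orthogonal to the other $n_q$ frame vectors form a space of dimension at least $|\Omega_q|-n_q$. Summing the lower bound in (2) over an orthonormal basis of that space gives

$$A(|\Omega_q|-n_q)\le A|\Omega_q|/2 .$$

Thus $n_q\ge|\Omega_q|/2\ge c2^{-q}NB_q$. Since the $s_q$ double and $N\ge R^d/2$,

$$D\ge\sum_j|S_j|\ge\tfrac12\sum_qs_qn_q\ge cL^d\sum_qB_q\ge cL^dV(t).\qquad∎$$

*Corollary 1 (Polytopes and Universal Bounds):* Under (4), every convex aperture satisfies

$$cL^{2d}\le D_A(\eta)\le C\eta^{-(d-1)/2}. \tag{16}$$

If $K$ is a polytope with $\mathcal F$ flags, then

$$c\mathcal FL^{2d}\le D_A(\eta)\le D_1(\eta)\le C\mathcal FL^{2d}. \tag{17}$$

*Proof:* By Fubini's theorem,

$$V(t)=1-w(t)+\int_t^1\frac{w(s)-w(t)}{s^2}\,ds .$$

For a polytope, (6) shows that $V(t)$ lies between constant multiples of $\mathcal F\log^d(1/t)$ for small $t$. This and (12) give (17).

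For general $K$, restrict the integral to $s\ge t^{1/(d+1)}$, where $w(t)\le Cs^2$. Then (5) gives $V(t)\ge c\log^d(1/t)$, which proves the lower bound in (16). The upper bound follows from (11) with $\alpha=2/(d+1)$, $m=1$, and $t=c\eta^{(d+1)/2}$. ∎

The box of [1] is therefore optimal in order among convex apertures of its dimension. We next show that curved apertures reach the opposite end of (16).

## IV. Representing Channels on Curved Apertures

When $V$ grows polynomially, the two sides of (12) differ. The proof above allows each cell to use the entire leakage budget. The following lemma makes the cells share it.

*Lemma 2 (Test Function Bound):* Let $\chi:\mathbb Z^d\to\mathbb R$ have finite support and be nonnegative on $\Omega$. Every $(D,\eta)$-sparse representation satisfies

$$D\,\|\hat\chi\|_\infty\ge\frac A2\sum_{n\in\Omega}\chi(n)-\eta N\|\chi\|_\infty. \tag{18}$$

*Proof:* Extend $u_j$ by zero. Define $g_j\in\ell^2(\mathbb Z^d)$ by $\hat g_j=\hat u_j1_{S_j}$, and let $r_j=u_j-g_j$, so that $\|r_j\|^2=\lambda_j$. Fourier inversion and the Cauchy–Schwarz inequality give

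$$\sum_n\chi(n)|g_j(n)|^2\le\|\hat\chi\|_\infty\Big(\int_{S_j}|\hat u_j|\Big)^2\le\|\hat\chi\|_\infty|S_j| .$$

On $\Omega$ we have $|g_j|^2\ge|u_j|^2/2-|r_j|^2$, and (2) gives $\sum_j|u_j(n)|^2\ge A$. Off $\Omega$ we have $|g_j|=|r_j|$. Summing over $j$ and using (3) proves (18). ∎

To cover arrays at both ends of a link, as well as time and frequency, consider

$$K=K_1\times\dots\times K_m\times P,\qquad m\ge1. \tag{19}$$

Here $P$ is a polytope and may be absent. Each $K_i\subset\mathbb R^k$, $k\ge2$, is a convex body whose boundary contains a nonempty open $C^\infty$ piece of positive Gaussian curvature.

*Theorem 4 (Curved Apertures):* For $K$ as in (19), under (4),

$$c_K\,\eta^{-\frac{k-1}2}L^{\frac{(m-1)(k+1)}2}\le D_A(\eta)\le D_1(\eta)\le C_K\,\eta^{-\frac{k-1}2}L^{\frac{(m-1)(k+1)}2}. \tag{20}$$

*Proof:* We begin with the upper bound. The function $v$ is multiplicative over products. At a uniform random point of $K$, the variable $-\log v$ is thus a sum of independent terms. By (5), the $m$ curved factors have tails $O(e^{-\alpha x})$, where $\alpha=2/(k+1)<1$. The polytope factor has tail $O(e^{-\alpha'x})$ for every $\alpha'<1$, by (6) or directly if it is an interval. Convolving these bounds gives

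$$w(s)\le C_Ks^\alpha\log^{m-1}(e/s).$$

Now apply (11) with $t^\alpha=c_K\eta/L^{m-1}$.

For the lower bound, we first build test functions on one factor $K_i$. Choose a smooth real function $\beta$ supported in $[-2,-1]\cup[1,2]$, nonnegative on the negative axis, and at least $1$ on $[-7/4,-5/4]$. Adjust it on $[1,2]$ so that its moments of orders $0,\dots,k-1$ vanish.

Use polar coordinates about an interior point of $K_i$. Let $\varphi\ge0$ be a smooth bump supported in the curved piece and equal to $1$ on a smaller piece. For $\delta\le1/4$, define

$$\chi_{i,\delta}(ry)=\beta\Big(\frac{r-1}\delta\Big)\varphi(y),\qquad r>0,\ y\in\partial K_i .$$

This function is nonnegative on $K_i$. Up to a phase, its Fourier transform is

$$\int\beta\Big(\frac{r-1}\delta\Big)r^{k-1}\,\hat\varsigma(r\xi)\,dr,$$

where $\varsigma$ is a smooth measure compactly supported in the curved piece.

Write $\langle\xi\rangle=1+|\xi|$. The Fourier transform of such a measure is $O(\langle\xi\rangle^{-(k-1)/2})$ [14, Ch. VIII, Th. 1]. The same holds for each derivative, which is the transform of another such measure. The $p$th derivative in $r$ of $r^{k-1}\hat\varsigma(r\xi)$ is therefore $O(\langle\xi\rangle^{p-(k-1)/2})$ for $1/2\le r\le3/2$. Estimating the integral directly, and also by Taylor's formula with the vanishing moments, we obtain

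$$|\hat\chi_{i,\delta}(\xi)|\le C_K\,\delta^{\frac{k+1}2}\min\Big\{(\delta\langle\xi\rangle)^{-\frac{k-1}2},\ (\delta\langle\xi\rangle)^{\frac{k+1}2}\Big\}. \tag{21}$$

Since $k\ge2$, the minimum in (21) has a bounded sum over dyadic $\delta$, uniformly in $\xi$.

Let $\chi_P\ge0$ be a fixed smooth bump equal to $1$ on $P$. For $\tau=2^{-q}$ with $q$ large, set

$$X=\sum_{\delta_1\cdots\delta_m=\tau}\chi_{1,\delta_1}\otimes\dots\otimes\chi_{m,\delta_m}\otimes\chi_P,$$

where each $\delta_i\le1/4$ is dyadic. There are at least $c_Kq^{m-1}$ terms, and $X\ge0$ on $K$. In each factor, a point belongs to at most two dyadic shells, so $\|X\|_\infty\le C_K$. By (21), $\|\hat X\|_\infty\le C_K\tau^{(k+1)/2}$.

Put $\chi(n)=X(n/R)$ and suppose that $\tau\ge\eta^2$. Then (4) gives $R\ge\tau^{-2}$, so the grid is much finer than every shell. Each term of $X$ is therefore at least $1$ at $c_K\tau N$ or more grid points of $K$.

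Derivatives of $X$ of any fixed order $p$ are $O(\tau^{-p})$. In the Poisson summation formula for $\hat\chi$ on $[-1/2,1/2]^d$, the aliased terms thus total $O(N(\tau R)^{-p})=O(N\tau^p)$ for $p>d$. Consequently,

$$\sum_{n\in\Omega}\chi(n)\ge c_KN\tau q^{m-1},\qquad\|\hat\chi\|_\infty\le C_KN\tau^{(k+1)/2}.$$

Lemma 2 now gives

$$C_KD\,\tau^{(k+1)/2}\ge c_K\tau q^{m-1}-C_K\eta .$$

Choose $\tau$ within a factor two of $C'\eta/L^{m-1}$, with $C'$ large enough that the right side is at least $\eta$. For small $\eta$ this choice has $\tau\ge\eta^2$. It yields $D\ge c_K\eta\,(L^{m-1}/\eta)^{(k+1)/2}$, which is the lower bound in (20). ∎

*Remark 3:* Only a piece of the boundary needs to be curved. Rounding the corners of a rectangular array by any fixed fraction of its size changes the optimal order from $\log^4(1/\eta)$ to $\eta^{-1/2}$.

*Remark 4:* The upper bounds use Parseval frames that depend on $\eta$. We have not shown that orthonormal bases attain them. For convex bodies covered by neither (17) nor (20), the bounds (12) and (16) need not match. The constants and the aperture size in (4) have not been optimized.

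## V. Learning Single-Path Channels

With full orthogonal training, the receiver observes $h+z$, where $z\sim\mathcal{CN}(0,\sigma^2I_N)$. Let $h=h_0a(\theta)$, with $h_0$ fixed and $\theta$ uniform, and put $\rho=|h_0|^2/\sigma^2$.

Call an estimator *diagonal* if it processes each coefficient in some orthonormal basis separately, by a rule that commutes with phase rotations. Hard and soft thresholding are diagonal. So is the Dantzig selector used in [1], which reduces to soft thresholding under this training. Define

$$\Psi(\rho)=\begin{cases}\log^{2d}\rho,&K\text{ a polytope},\\[2pt]\rho^{\frac{k-1}{k+1}}\log^{m-1}\rho,&K\text{ as in (19)}.\end{cases}$$

*Corollary 2 (Estimation MSE):* Let $K$ be a polytope or as in (19), let $\rho\ge\rho_0(K)$, and let $R\ge\rho^{d+2}$. Every diagonal estimator has MSE at least $c_K\sigma^2\Psi(\rho)$. Soft thresholding in a suitable LFF has MSE at most $C_K\sigma^2\Psi(\rho)\log N$.

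*Proof:* Consider a noiseless coefficient $x$ and a rotation $x'$ of it with $|x-x'|=\min\{|x|,\sigma\}$. A diagonal rule has equal risks at $x$ and $x'$, and the two observation laws have relative entropy at most one. Le Cam's two-point bound shows that this risk is at least $c\min\{|x|^2,\sigma^2\}$. The MSE is thus at least $c\sigma^2\Delta$, where

$$\Delta=\int\sum_j\min\{\rho|\langle a(\theta),u_j\rangle|^2,1\}\,d\theta .$$

Keeping the terms that equal one shows that the basis is $(\Delta,\Delta/\rho)$-sparse. Hence $\Delta\ge\min\{\rho\eta,D_1(\eta)\}$ for every $\eta$. The lower bound follows on taking $\eta=\rho^{-1/2}$ in (17), or $\eta=\rho^{-2/(k+1)}\log^{m-1}\rho$ in (20).

For the upper bound, use the threshold $\lambda=\sigma\sqrt{\log N}$. A coefficient $x$ observed with noise $z_j$ incurs error at most $\min\{|x|,2\lambda\}+(|z_j|-\lambda)_+$, and $\mathbb E(|z_j|-\lambda)_+^2\le\sigma^2/N$. Synthesis from a Parseval frame is a contraction, and the LFF has at most $CN$ vectors. A $(D,\eta)$-sparse LFF therefore has MSE at most

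$$C\sigma^2(D\log N+\rho\eta+1).$$

Take $\eta=1/\rho$ for polytopes, and the same $\eta$ as before for (19). ∎

In this range of $\rho$, the relative MSE on a polytope can be made $\rho^{-1}$ up to factors logarithmic in $\rho$ and $N$. On a circular array, every diagonal estimator has relative MSE at least $c_K\rho^{-2/3}$, whatever orthonormal basis it uses.
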